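\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\gap}{\Delta_T^{\mathrm{rep}}}

\title{Prequential Reproducibility under Drift:\\ An Elementary Proof of the Sharp Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a learner's actions move the distribution of its data, its average loss need not predict its risk one step later. Zaichyk bounded the expected gap by a multiple of $T^{-1/2}+\E C_T/T$ plus a second-order remainder, where $C_T$ is a Fisher--Rao drift budget, and showed that this rate is sharp. We give a simpler, self-contained proof. The upper bound uses the orthogonality of martingale differences and the length of a line segment. It needs no tail inequality, curvature bound or small-step condition, holds under finite variance, and lowers the sampling constant from $\sqrt{2\pi}$ to the optimal value $1$. For the lower bounds, one pair of Gaussian processes replaces four constructions. A single calculation shows that the rate is sharp and that no function of the realized losses improves it. We also show that the last statement does not extend to estimators that see the raw observations.
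\end{abstract}

\section{Introduction}

Deployed predictors are commonly judged by the losses they incur as data arrive \citep{Dawid1984}. The population that supplies those data may change for external reasons \citep{Besbes2015} or in response to the predictions \citep{Perdomo2020}. \citet{Zaichyk2025} measures both kinds of change by one budget $C_T$ and determines how they limit this form of evaluation. The present paper gives a shorter route to that result.

\subsection{Motivation}

Let $\gap$ be the absolute difference between the average loss over $T$ rounds and the average risk of the same predictors, each evaluated under the following round's distribution. In the notation of Section~\ref{sec:setup}, the main theorem of \citet[Theorem~1]{Zaichyk2025} reads
\begin{equation}\label{eq:source}
\E\gap\le\frac{\sqrt{2\pi}\,\sigma}{\sqrt T}+\frac{L_p}{T}\,\E C_T+\frac{L_pc}{T}\sum_{t=1}^T\E\|u_t\|^2 .
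\end{equation}
Theorem~2 there gives a lower bound of order $T^{-1/2}+C/T$ under a budget $C$. Theorem~3 asserts the same lower bound for every estimator based on the realized performance. The arguments draw on martingale concentration, bounded Riemannian geometry, Khintchine's inequality, binary codes and Fano's inequality. We show that none of these tools is needed.

\subsection{Conceptual View}

The gap consists of noise and bias. Since only the expected size of the noise matters, its variance suffices. The bias is controlled by Fisher--Rao distances, which are infima of lengths. Any curve therefore gives an upper bound, and we take a straight segment.

For the lower bound, let the learner act in odd rounds and abstain in even rounds. Its losses then depend only on the odd states, and its one-step-ahead risk depends only on the even states. The odd states can be shifted by about $T^{-1/2}$ without reliable detection. The even states can be shifted by a further amount of order $C/T$ without affecting the losses at all. The two shifts add.

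\subsection{Relation to Prior Frameworks}

\emph{Prequential reproducibility} \citep{Zaichyk2025} is the closest work and contains the only earlier proof we know. We take from it the model, the budget, the split into noise and bias, the triangle inequality through the uncontrolled next state, and the idea of an alternating trajectory synchronized with the predictors. Table~\ref{tab:compare} lists what changes.

\emph{Progressive validation} \citep{Blum1999} and \emph{online-to-batch conversion} \citep{CesaBianchi2004} compare online losses with risks under a fixed law, and the variance calculation used below is classical in that setting. \citet[Section~5]{Mohri2012} combine a martingale term with a discrepancy term under exogenous drift. \emph{Loss-based drift detection} is known to miss some changes of distribution \citep{Hinder2023}.

Our other two ingredients are also standard: the comparison of a Riemannian metric with the Euclidean metric of a chart \citep[Chapter~6]{Lee1997}, and Le Cam's two-point method \citep[Chapter~2]{Tsybakov2009}. We prove the cases we use.

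\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab:compare}
\vspace{4pt}
\begin{tabular}{p{0.19\textwidth}p{0.42\textwidth}p{0.29\textwidth}}
\toprule
\textbf{Step}&\textbf{\citet{Zaichyk2025}}&\textbf{This paper}\\
\midrule
Sampling term&Iterated exponential moments, Chernoff bound, integration of the tail&Expansion of a square\\[3pt]
Feedback term&Appeal to bounded geometry, for steps inside a normal neighborhood&A segment and compactness, for all steps\\[3pt]
Sharpness&A drifting process with Jensen's inequality; a stationary one with Khintchine's&One Gaussian pair\\[3pt]
Indistinguishability&A codebook with Fano's inequality; a stationary pair with Le Cam's method&The same pair and the same calculation\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions and Significance}

\begin{enumerate}
\item We prove \eqref{eq:source} under weaker hypotheses, with $1$ in place of $\sqrt{2\pi}$ and with explicit comparison constants (Theorem~\ref{thm:upper}).
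\item We obtain both terms of both lower bounds from one example (Theorem~\ref{thm:lower}).
\item We show that indistinguishability depends on restricting what the estimator observes (Proposition~\ref{prop:lag}).
\end{enumerate}
Section~\ref{sec:prelim} proves two lemmas, Section~\ref{sec:setup} states the model, and Section~\ref{sec:theory} proves the sharp rate. Section~\ref{sec:observable} treats raw observations and Section~\ref{sec:discussion} concludes.

\section{Preliminaries and Lemmas}\label{sec:prelim}

\subsection{Metric comparison}

Let $\{p_\theta\}_{\theta\in\Theta}$ be a statistical model whose Fisher information $g(\theta)$ is a continuous Riemannian metric on the connected manifold $\Theta$. Write $\|v\|_\theta=(v^\top g(\theta)v)^{1/2}$. The Fisher--Rao distance $d_F(a,b)$ is the infimum of $\int\|\dot\gamma(s)\|_{\gamma(s)}\,ds$ over piecewise $C^1$ curves from $a$ to $b$. Fix a compact set $K$ inside a coordinate chart. Differences of points and the Euclidean norm $|\cdot|$ refer to that chart.

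\begin{lemma}[Segment bound]\label{lem:segment}
The $d_F$-diameter $D$ of $K$ is finite, and there is $\alpha\ge1$ such that
\[
d_F(a,b)\le\alpha\|a-b\|_b\qquad\text{for all }a,b\in K.
\]
\end{lemma}

\begin{proof}
Choose $\rho>0$ so that the closed Euclidean $\rho$-neighborhood of $K$ lies in the chart. On this compact set, $m|v|\le\|v\|_\theta\le M|v|$ for some $0<m\le M$. If $|a-b|\le\rho$, the segment from $a$ to $b$ gives $d_F(a,b)\le M|a-b|$. Finitely many $\rho$-balls centered in $K$ cover $K$, and their centers can be joined by curves, so $D<\infty$. If $|a-b|>\rho$, then $d_F(a,b)\le(D/\rho)|a-b|$. Take $\alpha=\max(M,D/\rho)/m$.
\end{proof}

\subsection{Second moments}

\begin{lemma}[Orthogonality]\label{lem:orth}
If $Z_1,\dots,Z_T$ are martingale differences with $\E Z_t^2\le\sigma^2$, then $\E|\sum_tZ_t|\le\sigma\sqrt T$.
\end{lemma}

\begin{proof}
For $s<t$, conditioning on the past at time $t$ gives $\E Z_sZ_t=0$. Hence
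$(\E|\sum_tZ_t|)^2\le\E(\sum_tZ_t)^2=\sum_t\E Z_t^2\le T\sigma^2$.
\end{proof}

\section{Problem Setup}\label{sec:setup}

In round $t$ the learner deploys a predictor $f_t$ and takes an action $u_t$. The environment is in state $\theta_t$ and receives an external input $\eta_t$. For a filtration $(\mathcal F_t)$ to which the observations are adapted, $f_t$ and $\theta_t$ are $\mathcal F_{t-1}$-measurable, and
\[
(x_t,y_t)\mid\mathcal F_{t-1}\sim p_{\theta_t},\qquad\theta_{t+1}=F(\theta_t,u_t,\eta_t).
\]
Any randomness used to choose $f_t$ is included in $\mathcal F_{t-1}$. Write $\ell_t=\ell(f_t(x_t),y_t)$ for the realized loss and $R(\theta,f)=\E_{p_\theta}\ell(f(x),y)$ for the risk. Then $Z_t=\ell_t-R(\theta_t,f_t)$ is a martingale difference sequence.

\paragraph{Prequential gap.}
The average loss, its target and their gap are
\[
\widehat R_T=\frac1T\sum_{t=1}^T\ell_t,\qquad
R_T^+=\frac1T\sum_{t=1}^TR(\theta_{t+1},f_t),\qquad
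\gap=|\widehat R_T-R_T^+|.
\]

\paragraph{Drift budget.}
Let $b_t=F(\theta_t,0,\eta_t)$ be the uncontrolled next state, and let $J_t$ be the Jacobian of $u\mapsto F(\theta_t,u,\eta_t)$ at $0$. With $\alpha$ as in Lemma~\ref{lem:segment}, set
\[
d_t=d_F(b_t,\theta_t),\qquad\kappa_t=\|J_tu_t\|_{b_t},\qquad C_T=\sum_{t=1}^T(d_t+\alpha\kappa_t).
\]

\begin{assumption}[Noise]\label{as:noise}
$\E Z_t^2\le\sigma^2$ for every $t$.
\end{assumption}

\begin{assumption}[Dynamics]\label{as:dyn}
All states $\theta_t$ and $b_t$ lie in $K$, and $\theta_{t+1}-b_t=J_tu_t+r_t$, where $\epsilon_t:=\|r_t\|_{b_t}\le c_0\|u_t\|^2$.
\end{assumption}

\begin{assumption}[Risk]\label{as:risk}
$|R(\theta,f)-R(\theta',f)|\le L_p\,d_F(\theta,\theta')$ for all $\theta,\theta'\in K$ and every predictor $f$ available to the learner.
\end{assumption}

These conditions hold in the setting of \citet{Zaichyk2025}. Assumptions~\ref{as:dyn} and~\ref{as:risk} come from the assumptions with the same numbers there; the condition $b_t\in K$ is implicit in that paper's use, at $b_t$, of norm equivalence on $K$. Assumption~\ref{as:noise} is weaker than the condition $\E[e^{\lambda Z_t}\mid\mathcal F_{t-1}]\le e^{\lambda^2\sigma^2/2}$, $\lambda\in\mathbb R$, imposed there. Indeed, that condition gives
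\[
1+\tfrac12\lambda^2\,\E Z_t^2\le\E\cosh(\lambda Z_t)\le e^{\lambda^2\sigma^2/2},
\]
and letting $\lambda\to0$ yields $\E Z_t^2\le\sigma^2$.

\section{Theoretical Results}\label{sec:theory}

\subsection{The Drift--Feedback Bound}

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions~\ref{as:noise}--\ref{as:risk}, with $c=\alpha c_0$, every learner satisfies
\[
\E\gap
\le\frac{\sigma}{\sqrt T}+\frac{L_p}{T}\,\E\Bigl[C_T+\alpha\sum_{t=1}^T\epsilon_t\Bigr]
\le\frac{\sigma}{\sqrt T}+\frac{L_p}{T}\,\E C_T+\frac{L_pc}{T}\sum_{t=1}^T\E\|u_t\|^2 .
\]
In particular, \eqref{eq:source} holds.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:segment},
\begin{equation}\label{eq:step}
d_F(\theta_t,\theta_{t+1})\le d_t+\alpha\|J_tu_t+r_t\|_{b_t}\le d_t+\alpha\kappa_t+\alpha\epsilon_t .
\end{equation}
Assumption~\ref{as:risk} therefore gives
\[
T\gap=\Bigl|\sum_tZ_t+\sum_t\bigl(R(\theta_t,f_t)-R(\theta_{t+1},f_t)\bigr)\Bigr|
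\le\Bigl|\sum_tZ_t\Bigr|+L_p\Bigl(C_T+\alpha\sum_t\epsilon_t\Bigr).
\]
Take expectations, apply Lemma~\ref{lem:orth}, and use $\alpha\epsilon_t\le c\|u_t\|^2$.
\end{proof}

\paragraph{Interpretation.}
In \citet[Section~4.1]{Zaichyk2025}, $\alpha$ and $c$ are unspecified constants, uniform on $K$, for which $d_F(\theta_{t+1},b_t)\le\alpha\kappa_t+c\|u_t\|^2$. Lemma~\ref{lem:segment} constructs such a pair. For any other such pair, this inequality takes the place of the lemma in \eqref{eq:step} and the final bound follows in the same way. Thus \eqref{eq:source} is recovered for every admissible choice of constants. Appendix~\ref{app:constants} shows that the coefficients of the first two terms are optimal, and that $c$ cannot always be taken equal to $c_0$.

\subsection{Sharpness and Indistinguishability from One Example}

Let $\Phi$ denote the standard normal distribution function, so that $\Phi(-1)>1/7$.

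\begin{theorem}[Lower bound]\label{thm:lower}
Let $T\ge1$, $\alpha\ge1$ and $0\le C\le\alpha T$. In the model $p_\theta=\mathcal N(\theta,1)$ with $K=[-2,2]$, there are two processes $P_+$ and $P_-$ that use the same deterministic predictors and satisfy Assumptions~\ref{as:noise}--\ref{as:risk} with $\sigma=L_p=1$, $r_t=0$ and $C_T=C$, such that every estimator $A=A(\ell_1,\dots,\ell_T)$ obeys
\[
\max_{P\in\{P_+,P_-\}}\E_P|A-R_T^+|\ge\Phi(-1)\Bigl(\frac1{\sqrt T}+\frac{C}{\alpha T}\Bigr).
\]
The choice $A=\widehat R_T$ gives the same lower bound for $\max_P\E_P\gap$.
\end{theorem}

\begin{proof}
\emph{Construction.}
There are no covariates. Take $\ell(f,y)=fy$ for $f\in\{0,1\}$, and $F(\theta,u,\eta)=\theta+u+\eta$ with $\eta_t=0$. Put $n=\lceil T/2\rceil$ and $\delta=C/(\alpha T)\le1$. Under $P_\pm$, the observations $y_t\sim\mathcal N(\theta_t,1)$ are independent, $u_t=\theta_{t+1}-\theta_t$, and
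\[
(f_t,\theta_t)=
\begin{cases}
\bigl(1,\ \pm n^{-1/2}\bigr),&t\text{ odd},\\
\bigl(0,\ \pm(n^{-1/2}+\delta)\bigr),&t\text{ even}.
\end{cases}
\]
Here $g\equiv1$, $R(\theta,f)=f\theta$, and each $Z_t$ is standard normal or zero. Also $d_t=r_t=0$ and $\kappa_t=\delta$. So the assumptions hold and $C_T=C$. There are $n$ odd rounds, so $R_T^+=\pm\tau$ under $P_\pm$, where
\[
\tau=\frac nT\bigl(n^{-1/2}+\delta\bigr)\ge\frac12\bigl(T^{-1/2}+\delta\bigr).
\]

\emph{Two-point bound.}
The estimator is a function of $w=(y_1,y_3,\dots,y_{2n-1})$, whose density $q_\pm$ is that of $\mathcal N(\pm n^{-1/2},1)^{\otimes n}$. The statistic $S=n^{-1/2}\sum_iw_i$ has law $\mathcal N(\pm1,1)$, and $q_+/q_-=e^{2S}$. Hence
\[
\int\min(q_+,q_-)=P_+(S\le0)+P_-(S>0)=2\Phi(-1).
\]
Since $|A-\tau|+|A+\tau|\ge2\tau$,
\[
\E_{P_+}|A-\tau|+\E_{P_-}|A+\tau|\ge2\tau\int\min(q_+,q_-)=4\tau\,\Phi(-1).
\]
One of the two terms on the left is therefore at least $2\tau\Phi(-1)\ge\Phi(-1)(T^{-1/2}+\delta)$.
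\end{proof}

\paragraph{Interpretation.}
The pair also meets the stronger hypotheses of \citet{Zaichyk2025}: the model is a regular exponential family, its Fisher geometry is that of the real line, the noise is conditionally $1$-sub-Gaussian, and $|u_t|\le1$. It therefore proves Theorem~2 of that paper and, for estimators based on the performance stream, Theorem~3. A restriction on $C/T$ is necessary, because the drift contribution never exceeds $L_pD$.

\begin{remark}[Variants]
The loss may be taken bounded. With $\ell(f,y)=f\,\mathbf 1\{y>0\}$, the two targets are $(n/T)\Phi(\pm(n^{-1/2}+\delta))$. They differ by at least $2\tau\Phi'(2)$, so the same proof gives the bound multiplied by $\Phi'(2)$. The drift may also be taken exogenous. Moving the increments from $u_t$ to $\eta_t$ gives $C_T=C/\alpha\le C$ and $u_t=0$, and the bound then holds even for estimators that see the actions.
\end{remark}

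\begin{corollary}[Sharp rate]
Fix $\sigma,L_p,\alpha,\Lambda$ and let $0\le C\le\alpha T$. Let $\mathcal P_C$ be a class of processes satisfying Assumptions~\ref{as:noise}--\ref{as:risk} with these constants, $\E C_T\le C$ and $\E\sum_t\epsilon_t\le\Lambda C$. If $\mathcal P_C$ contains $P_+$ and $P_-$, then
\[
\Phi(-1)\Bigl(\frac1{\sqrt T}+\frac C{\alpha T}\Bigr)
\le\sup_{P\in\mathcal P_C}\E_P\gap
\le\frac\sigma{\sqrt T}+L_p(1+\alpha\Lambda)\frac CT .
\]
Thus the supremum is $\Theta(T^{-1/2}+C/T)$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:lower} with the first inequality of Theorem~\ref{thm:upper}.
\end{proof}

\section{Observable Losses and Observable Data}\label{sec:observable}

The proof of the sharp rate is complete. This section explains why Theorem~\ref{thm:lower} concerns functions of the losses. An observer who holds the raw data can score each predictor on the next observation:
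\[
\widetilde R_T=\frac1T\Bigl(\sum_{t=1}^{T-1}\ell\bigl(f_t(x_{t+1}),y_{t+1}\bigr)+\ell_T\Bigr).
\]

\begin{proposition}[Lagged evaluation]\label{prop:lag}
Suppose that Assumptions~\ref{as:noise}--\ref{as:risk} hold and that $\operatorname{Var}_{p_\theta}\ell(f(x),y)\le s^2$ for all $\theta\in K$ and all available $f$. Then, for any drift budget,
\[
\E|\widetilde R_T-R_T^+|\le\frac s{\sqrt T}+\frac{\sigma+L_pD}{T}.
\]
\end{proposition}

\begin{proof}
For $t<T$, put $W_t=\ell(f_t(x_{t+1}),y_{t+1})-R(\theta_{t+1},f_t)$. This variable is $\mathcal F_{t+1}$-measurable, has mean zero given $\mathcal F_t$, and satisfies $\E W_t^2\le s^2$. We have
\[
T(\widetilde R_T-R_T^+)=\sum_{t<T}W_t+Z_T+\bigl(R(\theta_T,f_T)-R(\theta_{T+1},f_T)\bigr).
\]
By Lemma~\ref{lem:orth} and Assumptions~\ref{as:noise} and~\ref{as:risk}, the three terms have expected absolute values at most $s\sqrt T$, $\sigma$ and $L_pD$.
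\end{proof}

\paragraph{Interpretation.}
The statement of \citet[Theorem~3]{Zaichyk2025} does not specify what the estimator observes. The abstract of that paper refers to the performance stream, and Theorem~\ref{thm:lower} proves that version. The Fano argument given there works with the laws of the raw observations. For a fixed model and bounded loss, Proposition~\ref{prop:lag} rules out a raw-data lower bound of order $C/T$ when $C/\sqrt T\to\infty$. The step that fails is the separation of targets in Appendix~A.7 there, which bounds the absolute value of a signed sum from below by the sum of the absolute values. Theorems~1 and~2 of that paper do not depend on this step.

\section{Discussion and Outlook}\label{sec:discussion}

The upper bound uses only continuity and positive definiteness of the metric. The statistical role of Fisher--Rao geometry lies in making Assumption~\ref{as:risk} natural. Likewise, sub-Gaussian noise is useful for exponential tail bounds but is not needed for the bound in expectation.

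The lower bound arises because a predictor's losses can be blind to the changes that determine its next risk. Scoring the predictor once more, a round later, removes this obstacle. It would be interesting to find the optimal error when only a limited number of such extra evaluations is allowed.

\appendix

\section{Examples for the Constants}\label{app:constants}

The following examples are not used in the proofs above.

\paragraph{Sampling coefficient.}
Take $T=1$, a static environment and a loss uniform on $\{-1,1\}$. The noise is $1$-sub-Gaussian and $\gap=1=\sigma$. So no coefficient below $1$ in front of $\sigma/\sqrt T$ is valid for all $T$.

\paragraph{Drift coefficient.}
Take $p_\theta=\mathcal N(\theta,1)$, $\ell(f,y)=fy$, $F=\theta+u+\eta$, $\theta_1=0$, $u_t=0$ and $\eta_t=f_t=(-1)^{t+1}$. Then $L_p=1$, $C_T=T$ and $\E\gap\ge\E(R_T^+-\widehat R_T)=1$. Letting $T\to\infty$ shows that the coefficient of $L_p\E C_T/T$ cannot be lowered.

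\paragraph{Remainder coefficient.}
Let $p_\theta=\mathcal N(\mu(\theta),1)$, where $\mu$ is an increasing diffeomorphism of $\mathbb R$ equal to $\arctan$ on $K=[-1,1]$. Take $F(\theta,u,\eta)=(1-2u^2)\theta$ for $|u|\le1$. Then $C_T=0$ and $\epsilon_t=2|\theta_t|u_t^2/(1+\theta_t^2)\le u_t^2$, so we may take $c_0=1$. Choose $\theta_1=1$, $u_t=1$, $f_t=-\theta_t$ and $\ell(f,y)=fy$. Then $\sigma=L_p=1$ and $\E\gap\ge\E(R_T^+-\widehat R_T)=\pi/2$ for every $T$. Hence \eqref{eq:source} forces $c\ge\pi/2>c_0$, and any proof must absorb a comparison constant into $c$.

\end{document}
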